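# A short proof of the mistake bound for discriminative feature feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the algorithm of Dasgupta, Dey, Roberts and Sabato for learning from labels and *discriminative features*. Their main theorem states that it makes at most $m^2$ mistakes when the teacher's feedback is based on $m$ clusters. We derive this from a single fact: the learner never offers the same wrong explanation twice for the same cluster. A slightly more careful count gives the algorithm's exact worst case, $(m-1)^2$. This falls to $m(m-1)/2$ if older rules take precedence, and no deterministic learner has a better guarantee.

## 1 Introduction

A person who corrects a classifier can often say why it was wrong. Suppose a program calls a bat a bird, on the grounds that it resembles a sparrow. Its teacher can reply that the bat is a mammal, and add that it has fur while the sparrow does not. This remark applies to a whole group of animals like the bat and a whole group like the sparrow.

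Dasgupta, Dey, Roberts and Sabato [2] formalized such exchanges as *discriminative feature feedback*. They gave an online algorithm that builds a list of conjunctions from the teacher's remarks. They proved that if the teacher has $m$ groups in mind, the algorithm errs at most $m^2$ times, however many features exist. Their proof is already elementary. In this paper we reduce it to one short lemma.

### 1.1 Counting literals versus counting explanations

The analysis in [2] measures the classifier that is being built. It has four steps:

1. Establish invariants of the list.
2. Show that the list has at most one entry per cluster.
3. Equate the number of mistakes with the number of literals in the list.
4. Bound the length of each conjunction.

The algorithm's default example has no conjunction, so it plays no part in this count.

We instead sort the mistakes by the example that the learner offered as its explanation. The default example then obeys the same law as all the others: it is wrongly offered at most once per cluster. The list grows only when the default is wrongly offered. Thus the bound on the size of the list is a special case of the bound on mistakes per example, and literals need not be counted at all.

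### 1.2 Contributions

Our main contribution is this proof (Section 3.2). It applies to the unmodified algorithm under the original assumptions, and it allows any choice among matching conjunctions. It uses no outside results.

The two observations inside our lemma come from [2]. The first appears there as invariant (I-2) and in the proof of Lemma 3, and the second appears in the proof of Theorem 2. What we add is that they are two cases of one statement, which by itself implies the theorem.

We also show that the new way of counting yields exact constants (Section 3.3). We have not found these in earlier work. They are not needed for the main proof.

### 1.3 Other related work

Dasgupta and Sabato [3] and Sabato [4] studied teachers who sometimes deviate from the protocol. Their analyses keep the separate arguments for the invariant, the distinctness of list entries, and the length of conjunctions. With $k$ deviations, [4] obtains the bound $m(m-1)+mk$ for a close variant of the algorithm, so the value $m(m-1)$ in Theorem 1 is not itself new. Bar Oz, Lechner and Sabato [1] characterized optimal mistake bounds for general classes of teachers by a combinatorial dimension.

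As for lower bounds, [2] gives $(m-1)(m-2)/2$ for its own algorithm, and [3] gives $\Omega(m^2)$ for all algorithms.

## 2 The feedback model

We recall the setting of [2].

### 2.1 Clusters and features

A target concept $c^*$ maps an instance space $\mathcal X$ to a finite label set $\mathcal Y$. The space is covered by *clusters* $G_1,\ldots,G_m$, which may overlap and are hidden from the learner. The target is constant on each cluster. For each $x$, we fix a cluster $G(x)$ containing $x$.

There is also a set $\Phi$ of Boolean features on $\mathcal X$, possibly infinite, which we take to include negations. Whenever two clusters have different labels, some feature is true throughout the first and false throughout the second.

### 2.2 The learning protocol

In round $t$, the learner receives a point $x_t$. It predicts a label and *cites* an earlier example $\widehat x_t$ that has this label. If the prediction is right, the round ends. Otherwise the round is a *mistake*, and the teacher reveals $c^*(x_t)$ along with a feature $\phi_t$ such that

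$$\phi_t \text{ is true on all of } G(x_t) \text{ and false on all of } G(\widehat x_t). \tag{1}$$

The teacher may pick any such feature, and need not pick the same one when a pair of clusters recurs.

## 3 The learning algorithm and its mistakes

### 3.1 The algorithm

Figure 1 shows the algorithm of [2]. It stores a default example $x_o$ and a list $L$ of labeled examples, with a conjunction $C[x]$ for each $x\in L$. A point enters $L$ only if its label differs from that of $x_o$, so $x_o$ is never in $L$.

> **Start.** Obtain the label of the first example $x_o$, and let $L$ be empty.
>
> **Round $t$.**
>
> - If $x_t$ satisfies $C[x]$ for some $x\in L$:
>   - Cite any such $x$ and predict its label.
>   - On a mistake, set $C[x]:=C[x]\wedge\neg\phi_t$.
> - Otherwise:
>   - Cite $x_o$ and predict its label.
>   - On a mistake, add $x_t$ to $L$ with its true label, and set $C[x_t]:=\phi_t$.

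*Figure 1: The algorithm of Dasgupta, Dey, Roberts and Sabato.*

### 3.2 The mistake bound

**Theorem 1** *On any sequence of points, with any feedback satisfying (1), the algorithm of Figure 1 makes at most $m(m-1)$ mistakes.*

This gives the bound $m^2$ of [2, Theorem 2], even if obtaining the label of $x_o$ is counted as a further mistake. The proof rests on the following lemma.

**Lemma 2** *If round $s$ is a mistake, then $\widehat x_s$ is never again cited for a point of $G(x_s)$.*

PROOF: If $\widehat x_s=x_o$, then round $s$ puts $x_s$ in $L$. Any literal ever written into $C[x_s]$ is either $\phi_t$ with $x_t=x_s$ or $\neg\phi_t$ with $\widehat x_t=x_s$, so by (1) it is true on $G(x_s)$. From now on, points of $G(x_s)$ therefore satisfy $C[x_s]$ and do not reach the default. (In particular, no point enters $L$ twice, so no conjunction is ever reset.)

Otherwise, round $s$ adds $\neg\phi_s$ to $C[\widehat x_s]$. By (1), points of $G(x_s)$ violate this conjunction from now on. □

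**Proof of Theorem 1:** By (1), every mistake has $G(x_t)\ne G(\widehat x_t)$. So by Lemma 2, each example is cited in at most $m-1$ mistakes. Applied to $x_o$, this says that at most $m-1$ points enter $L$. Hence at most $m$ examples are ever cited, and there are at most $m(m-1)$ mistakes. □

### 3.3 Exact constants

The count above allows each example one mistake for every cluster but its own. Removing the combinations that cannot occur gives sharper bounds.

**Theorem 3** *The algorithm of Figure 1 makes at most $(m-1)^2$ mistakes. If it always cites the oldest matching entry of $L$, it makes at most $m(m-1)/2$.*

PROOF: Let $u_1,\ldots,u_r$ be the entries of $L$ in order of arrival. By (1) and Lemma 2, the clusters $G(x_o),G(u_1),\ldots,G(u_r)$ are distinct, so $r\le m-1$. Charge to $u_k$ the mistake that put it in $L$ and all mistakes that cite it. This accounts for every mistake.

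The first literal of $C[u_k]$ is false on $G(x_o)$. So $u_k$ is wrongly cited for neither $G(x_o)$ nor $G(u_k)$, and by Lemma 2 its charge is at most $1+(m-2)$. This gives the first bound.

For $j<k$, the proof of Lemma 2 shows that points of $G(u_j)$ always satisfy $C[u_j]$. If older entries take precedence, $u_k$ is therefore never cited for these $k-1$ clusters either. Its charge is then at most $m-k$, and $\sum_{k=1}^{m-1}(m-k)=m(m-1)/2$. □

Neither bound can be lowered, as the next theorem shows. Its proof is in Appendix A.

**Theorem 4** *For each $m\ge2$ there are $\mathcal X,\mathcal Y,\Phi$ on which, for a suitable target, sequence of points, and teacher with $m$ clusters:*

*(a) the algorithm of Figure 1 makes $(m-1)^2$ mistakes if it always cites the newest matching entry;*

*(b) any given deterministic learner, starting from one labeled example, makes at least $m(m-1)/2$ mistakes.*

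## 4 An illustrative example

The experiment in [2] reports a run with 14 mistakes on the ZOO data set, in which the default example is *frog*. Here are those mistakes, sorted by the example cited.

| Cited example | Points on which it was wrongly cited |
|---|---|
| frog (default) | worm, girl, herring, hawk, tortoise, lobster, housefly, seasnake |
| worm | termite |
| herring | seasnake |
| tortoise | ladybird |
| lobster | honeybee, flea |
| seasnake | newt |

The whole proof can be read from this table. By Lemma 2, no row repeats a cluster, so each row has at most $m-1$ entries. Every later row is headed by an entry of the first row, so there are at most $m$ rows.

## 5 Conclusions and further directions

Both factors in the quadratic mistake bound come from the same fact, that an explanation fails at most once per cluster. Counting this way also shows that the choice among matching rules changes the worst case by nearly a factor of two.

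Our lower bound concerns deterministic learners and a perfect teacher. What is the best constant for randomized learners? And can counting explanations also shorten the analyses of [3, 4], where a faulty teacher can cause rules to be deleted?

## A Proof of Theorem 4

We use points that could belong to either of two clusters. To our recollection, this idea also underlies the $\Omega(m^2)$ bound of [3], and we claim no credit for it.

Let $\mathcal Y=\{1,\ldots,m\}$ and $T=m(m-1)/2$. Let $\mathcal X$ consist of all pairs $(P,t)$, where $P\subseteq\mathcal Y$ has one or two elements and $t\in\{0,\ldots,T\}$. We call $P$ the *type* of the point. Let $\Phi$ contain all Boolean functions on $\mathcal X$, and take $x_o=(\{1\},0)$.

Call a target $c$ *admissible* if $c(P,t)\in P$ for every point. Its clusters are $G_a=c^{-1}(a)$. To separate $G_a$ from $G_b$, the teacher uses

$$\phi_{ab}(P,t)=\begin{cases}[\,c(P,t)=a\,]&\text{if }P=\{a,b\},\\ [\,a\in P\,]&\text{otherwise,}\end{cases}$$

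where brackets denote truth values. This feature is true on $G_a$. It is false on $G_b$, since a point of $G_b$ whose type contains $a$ has type $\{a,b\}$. Moreover, it depends on $c$ only through the labels of points of type $\{a,b\}$.

**Proof of (a):** Since $T\ge1$, we can fix an admissible target such that for all $i\ne j$, some point $z_{ij}$ of type $\{i,j\}$ has label $i$. Present the $(m-1)^2$ points $z_{ij}$ with $i\ge2$ in two phases:

- For $i=2,\ldots,m$ in turn, present the points $z_{ij}$ with $2\le j<i$, and then $z_{i1}$.
- Present the points $z_{ij}$ with $2\le i<j\le m$, in any order.

We claim that on $z_{ij}$ the algorithm cites $x_o$ if $j=1$, and cites $z_{j1}$ otherwise. It then predicts $j\neq i$, so every round is a mistake.

Suppose the claim holds until $z_{ij}$ arrives. Then $L$ consists of the points $z_{k1}$ seen so far. The conjunction $C_k=C[z_{k1}]$ consists of $\phi_{k1}$ and a literal $\neg\phi_{bk}$ for each $z_{bk}$ seen so far. For $k\notin\{i,j\}$, the point $z_{ij}$ violates $\phi_{k1}$ and hence $C_k$.

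If $j=1$, then $C_i$ does not yet exist, so $x_o$ is cited.

If $j\ge2$, then $C_j$ exists. The point $z_{ij}$ satisfies $\phi_{j1}$, and it satisfies $\neg\phi_{bj}$ for all $b\notin\{i,j\}$. The literal $\neg\phi_{ij}$ is absent from $C_j$ because $z_{ij}$ has not been seen before. So $C_j$ matches. The only other candidate is $C_i$, which does not yet exist in the first phase and is older than $C_j$ in the second. Thus $z_{j1}$ is cited. □

**Proof of (b):** Start with any admissible target $c$. Before round $t\le T$, the teacher has separated fewer than $T$ unordered pairs of clusters. Choose a pair $P=\{a,b\}$ that it has not separated, and present the new point $(P,t)$.

No label or feature revealed so far depends on $c(P,t)$. We may therefore reset this value to an element of $P$ that differs from the learner's prediction, without changing any earlier feedback. After $T$ rounds we have a single admissible target that is consistent with the entire interaction, and the learner has made $T$ mistakes. □
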